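\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\fh}{\widehat{f}_h}
\newcommand{\Card}{\mathrm{Card}\,}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}

\newtheorem{Theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Coro}{Corollary}

\begin{document}

\begin{center}
{\Large\sf SUPPORT VECTORS AND THE $L_1$ ERROR\\[8pt]
OF LINEAR PROGRAMMING FRONTIER ESTIMATES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent {\bf Abstract}\\

\noindent The linear programming frontier estimate of Bouchard, Girard, Iouditski and Nazin is a kernel expansion with few nonzero coefficients. The corresponding sample points are called support vectors. We ask what their number says about the error of the estimate. For every sample size, design, frontier and bandwidth, this number satisfies an exact exponential identity. The identity gives a version of Mallows' $C_p$ which is exactly unbiased for an $L_1$ loss at the design points. We then show that the number of support vectors measures the surface of the support left uncovered by the estimate. Penalizing the surface of the estimate by twice this number, suitably scaled, selects a bandwidth whose $L_1$ error is almost surely equivalent to that of the best bandwidth in the grid. The frontier only has to be measurable and bounded away from zero and infinity. The selected estimate is consistent for all such frontiers, which no deterministic sequence of bandwidths can achieve.

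\section{Introduction}

Consider $N$ points drawn independently and uniformly from the set
\begin{equation}\label{defS}
S\triangleq\{(x,y):\ 0\leq x\leq 1,\ 0\leq y\leq f(x)\}.
\end{equation}
The recovery of the frontier $f$ from these points goes back to {\sc Geffroy}~\cite{Geff}, and its minimax theory is presented by {\sc Korostelev} \& {\sc Tsybakov}~\cite{KorTsy}. {\sc Bouchard} {\it et al}~\cite{BGIN} estimate $f$ by a nonnegative combination of kernels centered at the observations. The coefficients minimize the surface under the curve, subject to every point being covered. For a Lipschitz frontier they prove almost sure convergence in $L_1$. With further constraints in the linear program, {\sc Girard} {\it et al}~\cite{GIN} and {\sc Nazin} \& {\sc Girard}~\cite{NazGir} obtain minimax rates up to a logarithm. In these three papers the bandwidth is fixed in advance from the assumed smoothness of $f$.

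The simulations of~\cite{BGIN} report two quantities for each bandwidth: the $L_1$ error, which cannot be observed, and the number of nonzero coefficients, which can. They are treated there as separate measures of accuracy and parsimony. We ask whether the first can be read from the second. Two lines of work bear on this question.\\

\noindent The first concerns the choice of a smoothing parameter. {\sc Hall} \& {\sc Van Keilegom}~\cite{HalVan} give a plug-in rule for twice differentiable frontiers. {\sc Jirak} {\it et al}~\cite{JMR} obtain adaptive rates over H\"older classes by Lepski's method. {\sc Daouia} {\it et al}~\cite{DNP} choose the knots of a spline envelope by analogues of the AIC and BIC criteria. In density estimation a stronger kind of result is available. {\sc Stone}~\cite{Stone} proved that cross-validation attains the smallest $L_2$ error, with asymptotic factor one, for every bounded density. For the $L_1$ error, {\sc Devroye} \& {\sc Lugosi}~\cite{DevLug} obtained the factor three. We know of no theorem of Stone's type for the estimate of~\cite{BGIN} or its variants.\\

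\noindent The second starts from the identity of {\sc Efron}~\cite{Efron} between the number of vertices of a random convex hull and the volume that it misses. It is developed for envelopes and hulls by {\sc Rei{\ss}} \& {\sc Selk}~\cite{ReiSel}, {\sc Baldin} \& {\sc Rei{\ss}}~\cite{BalRei} and {\sc Last} \& {\sc Molchanov}~\cite{LasMol}, and for random programs by {\sc Campi} \& {\sc Garatti}~\cite{CamGar} and {\sc Calafiore}~\cite{Cal}. In the program of~\cite{BGIN}, however, each observation supplies a variable as well as a constraint. The results on random programs then bound the uncovered surface from one side only, and with the loss of a factor two.\\

\noindent We obtain an exact identity for this program by conditioning on the design. We deduce a two-sided estimate of the uncovered surface, with the right constant, and then a theorem of Stone's type for the $L_1$ error. Section~\ref{definition} introduces the error estimates and Section~\ref{secmain} states the results. Section~\ref{simul} compares them with the published simulations. Section~\ref{proofs} and the Appendix contain the proofs.

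\section{Boundary estimates and their errors}
\label{definition}

\subsection{A linear programming problem}

Let $f:[0,1]\to(0,\infty)$ be integrable and put $C_f\triangleq\int_0^1f$. The pairs $(X_i,Y_i)$, $i\geq1$, are independent and uniform on the set (\ref{defS}), and the first $N$ are observed. Given $X=(X_1,\dots,X_N)$, the $Y_i$ are independent and uniform on $[0,f(X_i)]$.

Let $K\geq0$ be a kernel with $K(0)>0$, and let $K_h(t)=h^{-1}K(t/h)$. The estimate of~\cite{BGIN} is
$$
\fh(x)=\sum_{i=1}^N\alpha_iK_h(x-X_i),
$$
where $\alpha$ solves
\begin{equation}\label{LP}
J_h\triangleq\min_\alpha\mathbf 1^T\alpha\qquad\mbox{subject to}\qquad A\alpha\geq Y,\quad\alpha\geq0,
\end{equation}
with $A\triangleq\|K_h(X_i-X_j)\|_{i,j}$ and $Y\triangleq(Y_1,\dots,Y_N)^T$. The solutions form a nonempty compact set. We take the lexicographically smallest one.

The indices of the {\em support vectors} and of the {\em contact points} are
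$$
I_h\triangleq\{i:\alpha_i>0\},\qquad T_h\triangleq\{i:\fh(X_i)=Y_i\},
$$
and we put $n_h\triangleq\Card I_h$. The two sets differ in general, since a low point lying between two high ones may be the best place for a kernel. They do have the same cardinality almost surely (Lemma~\ref{LmBasis}).

\subsection{Estimates of the error}

Let $\|\cdot\|_1$ be the norm of $L_1[0,1]$. As in~\cite{BGIN}, the error splits into two terms:
\begin{equation}\label{split}
\|\fh-f\|_1=\int_0^1\fh-C_f+2C_fV_h,\qquad V_h\triangleq\frac1{C_f}\int_0^1(f-\fh)_+ .
\end{equation}
Here $V_h$ is the proportion of $S$ left uncovered. It is the only unknown quantity in (\ref{split}) which depends on $h$. The counterparts of the error and of $NV_h$ at the design points, on the logarithmic scale, are
$$
\Lambda_h\triangleq\sum_{i=1}^N\left|\log\frac{\fh(X_i)}{f(X_i)}\right|,\qquad
U_h\triangleq\sum_{i=1}^N\log_+\frac{f(X_i)}{\fh(X_i)}.
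$$
We shall estimate both $U_h$ and $NV_h$ by $n_h$. For $\Lambda_h$, this leads to
\begin{equation}\label{Cp}
\widehat\Lambda_h\triangleq\sum_{i=1}^N\log\frac{\fh(X_i)}{Y_i}-N+2n_h .
\end{equation}
This is the $C_p$ formula of {\sc Mallows}~\cite{Mallows}, with absolute residuals in place of squared residuals and $n_h$ in place of the dimension.

For the $L_1$ error we also need an estimate of $C_f$. Let $Y_{(k)}$ be the $k$-th smallest ordinate, with $k=\lceil N/\log N\rceil$, and put
\begin{equation}\label{Dhat}
\widehat C\triangleq\frac Nk\,Y_{(k)},\qquad
\widehat\Delta_h\triangleq\int_0^1\fh-\widehat C+2\widehat C\,\frac{n_h}N .
\end{equation}
Finally, let $\mathcal N$ be any infinite set of positive integers, for instance all of them or the powers of two. The bandwidth $\widehat h$ is any minimizer of
\begin{equation}\label{crit}
\Gamma_h\triangleq\int_0^1\fh+2\widehat C\,\frac{n_h}{N-n_h}
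\quad\mbox{over}\quad
\mathcal H_N\triangleq\left\{\frac\tau N:\ \tau\in\mathcal N,\ \tau\leq\frac N{\log^2N}\right\},
\end{equation}
with $\Gamma_h=\infty$ if $n_h=N$. The denominator $N-n_h$ serves to rule out bandwidths of order $1/N$. Each program is solved once, on the whole sample.

\subsection{Comparison with other methods}

The number of interpolated points has long been used as a measure of dimension in quantile smoothing, see {\sc Koenker} {\it et al}~\cite{KNP}.

Among exact results, the closest in frontier estimation is that of {\sc Rei{\ss}} \& {\sc Selk}~\cite{ReiSel}. They count the points on an envelope to estimate integrals of $f$ without bias, in a Poisson model and in regression with exponential errors. Their optional stopping argument gives mean and variance identities of the kind found in Corollary~\ref{Cor1}. Their envelopes, like the hulls of~\cite{BalRei,LasMol}, are monotone in the data, and their assumptions on $f$ keep the envelope on one side of the frontier. The estimate $\fh$ has neither property.

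{\sc Campi} \& {\sc Garatti}~\cite{CamGar} do not need monotonicity. Under stability and nondegeneracy conditions, they show that the proportion of the observations which determine a solution estimates the probability that a new observation would change it. {\sc Calafiore}~\cite{Cal} gives exact moment formulas in a similar framework. For the program (\ref{LP}), the determining set is $I_h\cup T_h$, whose size lies between $n_h$ and $2n_h$. Moreover, a new point may change the solution although it is already covered, because it offers a new center. What follows from this theory is the inequality $V_h\leq2n_h/N+o(1)$, which is Lemma~\ref{LmCrude} below. Selecting a bandwidth with factor one requires $V_h$ to be known up to a small fraction of the $L_1$ error.

One could also estimate $V_h$ on a held-out sample. That would measure the error of an estimate built on part of the data. The results below concern the estimates built on all of it.

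Three ideas in the proofs are borrowed. Conditioning on the optimal basis of a random program is the method of {\sc Dyer} {\it et al}~\cite{DFM}. The change of measure is analogous to that of {\sc Zuyev}~\cite{Zuyev} for stopping sets. The union bound over determining subsets is due to {\sc Littlestone} \& {\sc Warmuth}~\cite{LitWar}.

\section{Main results}
\label{secmain}

The first theorem needs no assumption beyond those of Section~\ref{definition}.

\begin{Theo}\label{Th1}
For all $N\geq1$, $h>0$ and $\theta>0$,
\begin{equation}\label{ident}
E\left\{\theta^{\,n_h}\,e^{-(\theta-1)U_h}\;\big|\;X\right\}=1 .
\end{equation}
\end{Theo}

\begin{Coro}\label{Cor1}
(i) Conditionally on $X$,
$$
E\,n_h=E\,U_h,\qquad E(n_h-U_h)^2=E\,n_h,\qquad E\,\widehat\Lambda_h=E\,\Lambda_h .
$$
(ii) Let $\widetilde h$ minimize $\widehat\Lambda_h$ over a set $\mathcal H$ of $M$ bandwidths, which may depend on $X$. For $0<s\leq1/4$ and $z>0$, with conditional probability at least $1-2e^{-z}$,
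$$
\Lambda_{\widetilde h}\leq(1+8s)\min_{h\in\mathcal H}\Lambda_h+\frac{8(z+\log M)}s .
$$
\end{Coro}

\noindent\textbf{Remark.} The law of $X$ plays no role here, so the design may be fixed or multivariate. With $n_h$ replaced by the number of contact points, the proof applies to any linear program whose objective and other constraints depend only on $X$. It suffices that a lexicographically smallest solution exists whenever $0<Y_i\leq f(X_i)$ for all $i$. This includes the Fourier estimate of {\sc Barron} {\it et al}~\cite{BBM} considered in~\cite{BGIN}. It also includes the modified estimate of~\cite{BGIN}, in which $\alpha_i\leq C_\alpha/N$, for every design such that $C_\alpha N^{-1}\sum_jK_h(X_i-X_j)\geq f(X_i)$ for all $i$.
\bigskip

\noindent For the $L_1$ error on $[0,1]$ we make one assumption on the frontier:
\begin{itemize}
\item[A.] $f$ is measurable and $0<f_{\min}\leq f(x)\leq f_{\max}<\infty$ for all $x\in[0,1]$.
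\end{itemize}
The kernel is as in~\cite{BGIN}:
\begin{itemize}
\item[B1.] $K(t)=K(-t)\geq0$ and $K(0)>0$,
\item[B2.] $\int_\R K(t)\,dt=1$,
\item[B3.] $K$ is Lipschitz, with constant $L_K$,
\item[B4.] $\int_\R t^2K(t)\,dt<\infty$.
\end{itemize}
The next theorem shows that $C_fn_h/N$ measures the uncovered surface.

\begin{Theo}\label{Th2}
Under assumptions A and B, there is a constant $C_0$, depending only on $K$, $f_{\min}$ and $f_{\max}$, with the following property. If $0<\eta\leq1$, $z>0$, $h\leq1$ and $Nh\geq C_0\eta^{-10}$, then with probability at least $1-6e^{-z}$,
\begin{equation}\label{main2}
\left|\frac{C_f\,n_h}N-\int_0^1(f-\fh)_+\right|\leq\eta\,\|\fh-f\|_1+\frac{32\,C_f\,z}{\eta N}.
\end{equation}
\end{Theo}

\begin{Coro}\label{Cor2}
Under assumptions A and B, if $h=h_N\leq1$ is deterministic and $Nh\to\infty$, then
$$
\widehat\Delta_h=(1+o(1))\,\|\fh-f\|_1+O\left(N^{-1/2}\log N\right)\quad\mbox{a.s.}
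$$
\end{Coro}

\noindent The last term comes from the additive constant $\widehat C$ in (\ref{Dhat}), which cancels when two bandwidths are compared. This leads to the main result.

\begin{Theo}\label{Th3}
Under assumptions A and B, the bandwidth $\widehat h$ defined by (\ref{crit}) satisfies
$$
\frac{\|\widehat f_{\widehat h}-f\|_1}{\displaystyle\min_{h\in\mathcal H_N}\|\fh-f\|_1}\longrightarrow1
\qquad\mbox{and}\qquad
\|\widehat f_{\widehat h}-f\|_1\longrightarrow0\qquad\mbox{a.s.}
$$
\end{Theo}

\noindent\textbf{Remark.} The comparison is with the best bandwidth for the given kernel and the observed sample. Any almost sure rate which holds along some sequence $h_N\in\mathcal H_N$ therefore holds for $\widehat h$, with the same constant. The theorem does not say whether that rate is minimax.
\bigskip

\noindent Even the consistency statement requires a bandwidth chosen from the data.

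\begin{Theo}\label{Th4}
Let assumptions B hold. For every deterministic sequence $h_N>0$ there is a frontier satisfying A such that $\limsup_N\|\widehat f_{h_N}-f\|_1>0$ a.s.
\end{Theo}

\section{Numerical illustration}
\label{simul}

No new simulation is reported here, but the tables of~\cite{BGIN} can be read in the light of Theorem~\ref{Th2}. The frontier used there has $C_f=0.51$. Table~\ref{tab} gives the published means for $N=100$, followed by two columns computed from them.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|cc|cc|}
\hline
$h$ & $L_1$ error & $n_h$ & $C_fn_h/N$ & difference\\
\hline
0.05 & 0.073 & 13.70 & 0.070 & 0.003\\
0.07 & 0.060 & 9.89 & 0.050 & 0.010\\
0.09 & 0.060 & 7.35 & 0.037 & 0.023\\
0.11 & 0.063 & 5.82 & 0.030 & 0.033\\
0.13 & 0.075 & 4.69 & 0.024 & 0.051\\
0.15 & 0.085 & 3.96 & 0.020 & 0.065\\
\hline
\end{tabular}
\end{center}
\caption{\label{tab}Means from Table 2 of~\cite{BGIN}. The last column is the error minus $C_fn_h/N$.}
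\end{table}

\noindent By Theorem~\ref{Th2}, the fourth column should approximate $\int(f-\fh)_+$ and the fifth $\int(\fh-f)_+$. The fifth column is indeed positive and increases with $h$. At the smallest bandwidth, the number of support vectors accounts for nearly all of the error. Since $Nh\leq15$ in this table, the agreement is only an illustration.

\section{Proofs}
\label{proofs}

Theorem~\ref{Th1} is proved in subsection~\ref{PrTh1}. Theorem~\ref{Th2} follows from it by a comparison of $U_h$ with $NV_h$. Theorems~\ref{Th3} and~\ref{Th4} also use upper and lower bounds for bandwidths of order $1/N$.

We write $\xi_i\triangleq\log(f(X_i)/Y_i)$. Given $X$, these are independent standard exponential variables. We also put $D_h\triangleq\|\fh-f\|_1/C_f$, so that $V_h\leq D_h$. From subsection~\ref{secreg} on, assumptions A and B are in force. The letters $c$, $C$, $C_1$, $C_2$ denote positive constants which depend only on $K$, $f_{\min}$ and $f_{\max}$, and the first two may change from line to line.

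\subsection{Support vectors and contact points}

Fix $X$ and $h$. For $T\subset\{1,\dots,N\}$, consider the reduced program in which all the variables of (\ref{LP}) are kept, but only the covering constraints with index in $T$. Let $\alpha^{(T)}$ be its lexicographically smallest solution and put $g^{(T)}\triangleq A\alpha^{(T)}$. These are functions of $Y_T=(Y_i)_{i\in T}$.

\begin{lemma}\label{LmBasis}
(i) One has $T_h=T$ if and only if
$$
g^{(T)}_i=Y_i\ \mbox{ for all }i\in T\qquad\mbox{and}\qquad Y_i<g^{(T)}_i\ \mbox{ for all }i\notin T.
$$
In that case $\alpha=\alpha^{(T)}$.

\noindent (ii) Almost surely, the submatrix $A_{T_h,I_h}$ is square and invertible. In particular, $\Card T_h=n_h$ and $\alpha_{I_h}=A_{T_h,I_h}^{-1}Y_{T_h}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LmBasis}.}
1. Order vectors by the lexicographic order of $(\mathbf 1^T\alpha,\alpha_1,\dots,\alpha_N)$. Suppose that $T_h=T$ and $\alpha^{(T)}\neq\alpha$. Then $\alpha^{(T)}$ strictly precedes $\alpha$, and so does $\alpha+t(\alpha^{(T)}-\alpha)$ for $0<t\leq1$. For small $t$ this vector is feasible for (\ref{LP}), because the constraints outside $T$ are slack at $\alpha$. This is a contradiction. Hence $\alpha=\alpha^{(T)}$ and the displayed conditions hold. Conversely, under these conditions $\alpha^{(T)}$ is feasible for (\ref{LP}). It is then its solution, and its contact set is $T$.

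\medskip\noindent
2. The columns of $A_{T_h,I_h}$ are linearly independent. Otherwise there would be $w\neq0$, supported by $I_h$, such that $\alpha+w$ and $\alpha-w$ are both feasible, and one of them would precede $\alpha$. Thus $\Card T_h\geq\Card I_h$. If the inequality is strict, then $Y_T$ lies in the range of $A_{T,I}$ for some pair with $\Card T>\Card I$. Each of these finitely many ranges is a proper subspace which depends only on $X$, so this event has probability zero.
\CQFD

\subsection{Proof of Theorem \ref{Th1} and Corollary \ref{Cor1}}\label{PrTh1}

1. Fix $X$ and put $u_i=Y_i/f(X_i)$. Let $P_\theta$ be the law under which the $u_i$ are independent with distribution function $u^\theta$ on $[0,1]$. The true conditional law is $P_1$.

Fix $T$ and put $v_i=\min\{1,g_i^{(T)}/f(X_i)\}$, which is a function of $u_T$. Let $\Omega_T$ be the set of those $u_T$ for which $g^{(T)}_i=Y_i$ for all $i\in T$ and $v_i>0$ for all $i$. By Lemma~\ref{LmBasis}(i), integrating out the coordinates outside $T$ gives
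$$
P_\theta\{T_h=T\}=\int_{\Omega_T}\ \prod_{i\in T}\theta u_i^{\theta-1}\prod_{i\notin T}v_i^{\theta}\;du_T .
$$
On $\Omega_T$ we have $u_i=v_i$ for $i\in T$. On the event $\{T_h=T\}$ we have $e^{-U_h}=\prod_{i=1}^Nv_i$. Therefore
\begin{eqnarray*}
P_\theta\{T_h=T\}&=&\theta^{\,\Card T}\int_{\Omega_T}\Big(\prod_{i=1}^Nv_i\Big)^{\theta-1}\prod_{i\notin T}v_i\;du_T\\
&=&E\left\{\theta^{\,\Card T}e^{-(\theta-1)U_h}\,\mathbf 1\{T_h=T\}\;\big|\;X\right\}.
\end{eqnarray*}
Summing over $T$ and using Lemma~\ref{LmBasis}(ii) proves (\ref{ident}).

\medskip\noindent
2. Since $\fh(X_i)\geq Y_i$, we have $0\leq U_h\leq\sum_i\xi_i$. Hence $U_h$ has exponential moments of every order less than one, and (\ref{ident}) may be differentiated twice at $\theta=1$. This gives the first two identities of Corollary~\ref{Cor1}(i). Next, $\Lambda_h=\sum_i\log(\fh(X_i)/f(X_i))+2U_h$, so that
\begin{equation}\label{diff}
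\widehat\Lambda_h-\Lambda_h=\sum_{i=1}^N(\xi_i-1)+2(n_h-U_h).
\end{equation}
The third identity follows.

\medskip\noindent
3. Let $0<s\leq1$ and take $\theta=e^{\pm s}$. Since $e^{\pm s}-1\leq\pm s+s^2$, the variable in (\ref{ident}) is at least $\exp\{\pm s(n_h-U_h)-s^2U_h\}$. By Markov's inequality,
\begin{equation}\label{dev}
P\left\{|n_h-U_h|>sU_h+z/s\;\big|\;X\right\}\leq2e^{-z}.
\end{equation}
Apply this to each $h\in\mathcal H$ with $z'=z+\log M$ in place of $z$. The sum in (\ref{diff}) does not depend on $h$, and $U_h\leq\Lambda_h$. Thus, with conditional probability at least $1-2e^{-z}$,
$$
(1-2s)\Lambda_{\widetilde h}\leq(1+2s)\Lambda_h+4z'/s\qquad\mbox{for all }h\in\mathcal H .
$$
For $s\leq1/4$ this implies Corollary~\ref{Cor1}(ii).
\CQFD

\subsection{Regularity of $\fh$}\label{secreg}

The dual of (\ref{LP}) is to maximize $Y^T\lambda$ subject to $A\lambda\leq\mathbf 1$ and $\lambda\geq0$. Let $\lambda$ be a solution, and put
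$$
p_h(x)\triangleq\sum_i\lambda_iK_h(x-X_i),\qquad d(x)\triangleq\min_i|x-X_i| .
$$
Fix $a\in(0,1]$ such that $K\geq K(0)/2$ on $[-a,a]$. For $k\in\Z$, let
$$
B_k\triangleq[kah,(k+1)ah),\qquad\kappa_k\triangleq\max\{K(t):|t-ka|\leq2a\}.
$$
A local bound on the coefficients is imposed as a constraint in~\cite{GIN,NazGir}. The next lemma shows that such a bound holds automatically.

\begin{lemma}\label{LmReg}
The following holds for every $h>0$ and every sample in $S$.

\noindent (i) For all $k$, $\ \sum_{X_i\in B_k}\lambda_i\leq Ch$ and $\sum_{X_i\in B_k}\alpha_i\leq Ch$.

\noindent (ii) Both $F=\fh$ and $F=p_h$ satisfy, for all $x$ and $x'$,
$$
F(x)\leq C,\qquad F(x)\leq C\left(\frac h{d(x)}\right)^{1/2},\qquad
|F(x)-F(x')|\leq C_1\left(\frac{|x-x'|}h\right)^{1/3}.
$$
(iii) If $Nh\geq1$, then $1/h\leq C(n_h+NV_h)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LmReg}.}
1. If $B_k$ contains a point $X_j$, the dual constraint $(A\lambda)_j\leq1$ gives $\sum_{X_i\in B_k}\lambda_i\leq2h/K(0)$.

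Now suppose that $\sum_{X_j\in B_k}\alpha_j=bh$ with $b>0$. By complementary slackness, $(A\lambda)_j=1$ whenever $\alpha_j>0$. Hence
$$
bh=\sum_{i=1}^N\lambda_i\sum_{X_j\in B_k}\alpha_jK_h(X_i-X_j).
$$
If $X_i\in B_l$, the inner sum is at most $b\kappa_{l-k}$. If $\lambda_i>0$, it is also at most $\fh(X_i)=Y_i\leq f_{\max}$, again by complementary slackness. With Lemma~\ref{LmKer} of the Appendix we get
$$
bh\leq\frac{2h}{K(0)}\sum_l\min\{f_{\max},b\kappa_l\}\leq Cbh\,(f_{\max}/b)^{1/3}.
$$
Thus $b\leq C$, which proves (i).

\medskip\noindent
2. Let $x\in B_l$. By (i), $F(x)\leq C\sum_k\kappa_{l-k}$, where the sum runs over those $k$ for which $B_k$ contains a design point. Such indices satisfy $|l-k|\geq d(x)/(ah)-1$. The first two bounds in (ii) then follow from Lemma~\ref{LmKer}. If $|x-x'|\leq ah$, the same lemma gives
$$
|F(x)-F(x')|\leq C\sum_k\min\left\{L_K\frac{|x-x'|}h,\kappa_k\right\}\leq C\left(\frac{|x-x'|}h\right)^{1/3}.
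$$
If $|x-x'|>ah$, this bound follows from $0\leq F\leq C$.

\medskip\noindent
3. By (i), each $\alpha_i$ is at most $Ch$. Therefore
$$
C_f(1-V_h)=\int_0^1\min\{f,\fh\}\leq J_h\leq Chn_h .
$$
Dividing by $C_fh$ and using $V_h/h\leq NV_h$ gives (iii).
\CQFD

\subsection{Comparison of $U_h$ with $NV_h$}

\begin{lemma}\label{LmComp}
Put $\tau=Nh$ and $W=n_h+ND_h$. There is a constant $\tau_1$ such that, if $\tau\geq\tau_1$, $h\leq1$ and $z>0$, then with probability at least $1-4e^{-z}$,
\begin{eqnarray}
|U_h-NV_h|&\leq&C\tau^{-1/10}\,W+6z,\label{comp1}\\
V_h&\leq&C\tau^{-1/10}+z/N.\label{comp2}
\end{eqnarray}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LmComp}.}
Write $Q\varphi=C_f^{-1}\int_0^1\varphi f$ for the mean of $\varphi(X_1)$, and let $\phi=\log_+(f/\fh)$, with values in $[0,\infty]$. Then
$$
U_h=\sum_i\phi(X_i),\qquad V_h=Q(1-e^{-\phi}).
$$
Since $f$ may be irregular, $\phi$ need not be uniformly small. We truncate it, setting
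$$
\delta=\tau^{-2/9},\qquad C_2=2(C_1+1),\qquad\rho=4C_2\delta/f_{\min},\qquad\psi=\min\{\phi,\rho\}.
$$
We choose $\tau_1\geq3$ so large that $\rho\leq1/2$. Steps 1 to 3 control the effect of the truncation, and step 4 treats $\psi$.

\medskip\noindent
1. We first place a step function just above $\fh$. Divide $[0,1]$ into $m=\lceil1/(\delta^3h)\rceil\leq2/(\delta^3h)$ equal cells. By Lemma~\ref{LmReg}(ii), $\fh$ varies by at most $C_1\delta$ on each cell. Let $f_j$ and $F_j$ be the averages of $f$ and $\fh$ on the $j$-th cell. For $k\in\Z^m$, let $g_k$ be the nonrandom function equal to
$$
f_j+\delta k_j+(C_1+1)\delta
$$
on the $j$-th cell. Let $\widehat k_j$ be $(F_j-f_j)/\delta$ rounded towards zero, and put $g=g_{\widehat k}$. Then
\begin{equation}\label{step}
\fh\leq g\leq\fh+C_2\delta\quad\mbox{on }[0,1],\qquad\sum_j|\widehat k_j|\leq\frac m\delta\,\|\fh-f\|_1 .
\end{equation}
In particular, $g$ covers the sample. Define
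$$
H(k)=m\log\frac{\tau+1}{\tau-1}+(\log\tau)\sum_j|k_j|,\qquad\mbox{so that}\qquad\sum_{k\in\Z^m}e^{-H(k)}=1 .
$$
The first term of $H(k)$ is at most $3m/\tau$. Writing $\widehat H=H(\widehat k)$, we obtain from (\ref{step}) and Lemma~\ref{LmReg}(iii) that
\begin{equation}\label{code}
\widehat H\leq\frac6{\delta^3\tau}\cdot\frac1h+\frac{2C_f\log\tau}{\delta^4\tau}\,ND_h\leq C\tau^{-1/9}(\log\tau)\,W .
\end{equation}

\medskip\noindent
2. Let $q_k=P\{Y_1>g_k(X_1)\}$. The function $g_k$ covers the sample with probability at most $e^{-Nq_k}$. Take a union bound over those $k$ for which $Nq_k>H(k)+z$. With probability at least $1-e^{-z}$, none of them covers the sample, and so
$$
N\,Q(1-g/f)_+\leq\widehat H+z .
$$
We also have the pointwise inequalities
$$
(1-\rho)\psi\leq1-e^{-\phi}\leq\psi+(1-g/f)_+ .
$$
The first follows from $1-e^{-\psi}\geq\psi-\psi^2$. The second is clear where $\phi\leq\rho$. Where $\phi>\rho$, it follows from $1-\fh/f\leq1-g/f+C_2\delta/f_{\min}$. Integrating gives
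\begin{equation}\label{pop0}
(1-\rho)\,Q\psi\leq V_h\leq Q\psi+(\widehat H+z)/N .
\end{equation}
Hence $Q\psi\leq2V_h$ and
\begin{equation}\label{pop}
|NV_h-NQ\psi|\leq2\rho W+\widehat H+z .
\end{equation}

\medskip\noindent
3. For $k\in\Z^m$, put
$$
\zeta_i(k)=\left\{
\begin{array}{ll}
\xi_i/4&\mbox{if }g_k(X_i)\leq f(X_i)/2,\\
\log_+\big(f(X_i)/g_k(X_i)\big)&\mbox{otherwise.}
\end{array}\right.
$$
Given $X$, the mean of $e^{\zeta_i(k)}\mathbf 1\{Y_i\leq g_k(X_i)\}$ is at most $\int_{\log2}^\infty e^{-3t/4}dt<1$ in the first case, and equals one in the second. By independence and Markov's inequality,
$$
P\Big\{g_k\mbox{ covers the sample and }\sum_i\zeta_i(k)>H(k)+z\Big\}\leq e^{-H(k)-z}.
$$
Summing over $k$, we get $\sum_i\zeta_i(\widehat k)\leq\widehat H+z$ with probability at least $1-e^{-z}$.

If $g(X_i)\leq f(X_i)/2$, then $\phi(X_i)\leq\xi_i=4\zeta_i(\widehat k)$, because $\fh(X_i)\geq Y_i$. Otherwise (\ref{step}) gives $\fh(X_i)\geq f_{\min}/4$, hence $\log(g(X_i)/\fh(X_i))\leq\rho$ and $\phi(X_i)\leq\zeta_i(\widehat k)+\rho$. In both cases $\phi(X_i)-\psi(X_i)\leq4\zeta_i(\widehat k)$. Therefore
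\begin{equation}\label{emp}
0\leq U_h-\sum_i\psi(X_i)\leq4(\widehat H+z).
\end{equation}

\medskip\noindent
4. Fix two sets $T,I\subset\{1,\dots,N\}$ of the same cardinality $r\geq1$. Let $F_{T,I}$ be the kernel expansion with centers $(X_j)_{j\in I}$ and coefficients $A_{T,I}^{-1}Y_T$, or zero if $A_{T,I}$ is singular. Let $\psi_{T,I}=\min\{\rho,\log_+(f/F_{T,I})\}$, with the value $\rho$ where $F_{T,I}\leq0$. This function depends only on the observations with index in $T\cup I$, and we condition on them.

Take $t=\pm\rho^{-1/2}$. Since $0\leq\psi_{T,I}\leq\rho$ and $e^u\leq1+u+u^2$ for $|u|\leq1$,
$$
\log Q\exp\{t(\psi_{T,I}-Q\psi_{T,I})\}\leq t^2Q\psi_{T,I}^2\leq Q\psi_{T,I}.
$$
Put $z_r=2\log\binom Nr+r+z$. By Markov's inequality, with probability at least $1-2e^{-z_r}$,
$$
\Big|\sum_{i\notin T\cup I}\big(\psi_{T,I}(X_i)-Q\psi_{T,I}\big)\Big|\leq\rho^{1/2}\,(NQ\psi_{T,I}+z_r).
$$
There are $\binom Nr^2$ pairs of size $r$, so this holds for all pairs at once with probability at least $1-2e^{-z}$. The indices in $T\cup I$ would add at most $2r\rho$ to the left-hand side.

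By Lemma~\ref{LmBasis}(ii), $\psi=\psi_{T_h,I_h}$ almost surely. Moreover, the inequality $\log(eu)\leq u$ and Lemma~\ref{LmReg}(iii) give
$$
\log\binom N{n_h}\leq n_h\log\frac{eN}{n_h}\leq n_h\log\tau+\frac1h\leq CW\log\tau .
$$
Since $NQ\psi\leq2W$, we conclude that
\begin{equation}\label{small}
\Big|\sum_i\psi(X_i)-NQ\psi\Big|\leq C\tau^{-1/9}(\log\tau)\,W+z .
\end{equation}

\medskip\noindent
5. Adding (\ref{pop}), (\ref{emp}) and (\ref{small}), and using (\ref{code}), proves (\ref{comp1}). By Lemma~\ref{LmReg}(ii), $D_h\leq C$ and so $W\leq CN$. Then (\ref{comp2}) follows from (\ref{pop0}), (\ref{code}) and $Q\psi\leq\rho$.
\CQFD

\subsection{Proof of Theorem \ref{Th2} and Corollary \ref{Cor2}}

1. Put $s=\eta/12$. If $C_0$ is large enough, the condition $\tau\geq C_0\eta^{-10}$ implies $\tau\geq\tau_1$, and it makes the coefficient of $W$ in (\ref{comp1}) at most $s$. By (\ref{comp1}) and (\ref{dev}), with probability at least $1-6e^{-z}$,
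$$
|U_h-NV_h|\leq sW+6z\qquad\mbox{and}\qquad|n_h-U_h|\leq sU_h+z/s .
$$
The first inequality gives $U_h\leq2W+6z$. Since $6+6s\leq1/s$, it follows that
$$
|n_h-NV_h|\leq3sW+2z/s .
$$
Now $W\leq|n_h-NV_h|+2ND_h$ and $3s\leq1/4$. Therefore
$$
|n_h-NV_h|\leq8sND_h+\frac{8z}{3s}\leq\eta ND_h+\frac{32z}\eta,
$$
which is (\ref{main2}).

\medskip\noindent
2. By (\ref{split}) and (\ref{Dhat}),
$$
\widehat\Delta_h-\|\fh-f\|_1=(\widehat C-C_f)\left(\frac{2n_h}N-1\right)+2C_f\left(\frac{n_h}N-V_h\right).
$$
The first term is bounded by Lemma~\ref{LmAux}(ii). For the second, apply Theorem~\ref{Th2} with $z=2\log N$ and the Borel--Cantelli lemma, for each $\eta$ in a sequence tending to zero. This proves Corollary~\ref{Cor2}.
\CQFD

\subsection{Upper bound for bandwidths of order $1/N$}

\begin{lemma}\label{LmUp}
For each fixed $\tau\geq\tau_1$, $\ \limsup_ND_{\tau/N}\leq C\tau^{-1/10}$ a.s.
\end{lemma}

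\noindent\textbf{Proof of Lemma \ref{LmUp}.}
1. Let $h=\tau/N$. By (\ref{comp2}) with $z=2\log N$, we have $\limsup_NV_h\leq C\tau^{-1/10}$ a.s. In view of (\ref{split}) and $\int_0^1\fh\leq J_h$, it remains to prove that
\begin{equation}\label{Jup}
\limsup_NJ_h\leq C_f+C\tau^{-1/6}\quad\mbox{a.s.}
\end{equation}
As in~\cite{BGIN}, we start from duality: $J_h=Y^T\lambda\leq\sum_i\lambda_if(X_i)$.

\medskip\noindent
2. Fix $\epsilon>0$. Choose a continuous function $\bar f$ on $\R$, vanishing outside $[0,1]$, with $0\leq\bar f\leq f_{\max}$ and $\|f-\bar f\|_1\leq\epsilon$. By Lemma~\ref{LmReg}(i), $\lambda_i\leq C\tau/N$ and $\sum_i\lambda_i\leq C$. The strong law of large numbers then gives
$$
\limsup_N\sum_i\lambda_i\,|f-\bar f|(X_i)\leq C\tau\epsilon\quad\mbox{a.s.}
$$
Since $K_h*\bar f\to\bar f$ uniformly, we also have $\sum_i\lambda_i\bar f(X_i)=\int_0^1\bar fp_h+o(1)$.

\medskip\noindent
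3. Divide $[0,1]$ into $\lceil N/\sqrt\tau\,\rceil$ equal cells. Their length is at most $h/\sqrt\tau$. The dual constraints state that $p_h(X_i)\leq1$ for all $i$. By Lemma~\ref{LmReg}(ii), $p_h\leq1+C\tau^{-1/6}$ on the cells which contain a design point, and $p_h\leq C$ on the others. By Lemma~\ref{LmAux}(i),
$$
\limsup_N\int_0^1\bar fp_h\leq(1+C\tau^{-1/6})(C_f+\epsilon)+Ce^{-c\sqrt\tau}\quad\mbox{a.s.}
$$
Letting $\epsilon\to0$ along a sequence, with $\tau$ fixed, proves (\ref{Jup}).
\CQFD

\subsection{Lower bound for bandwidths of order $1/N$}

\begin{lemma}\label{LmLow}
For each fixed $\tau>0$ there is a nonrandom $v>0$ such that, almost surely for large $N$, one has $V_h\geq v$ for all $h\leq\tau/N$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LmLow}.}
Divide $[0,1]$ into $\lceil N/R\rceil$ equal cells, with $N\geq R$. On the middle half of a cell containing no design point, $d(x)\geq R/(8N)\geq Rh/(8\tau)$. By Lemma~\ref{LmReg}(ii) we can fix $R$, depending on $\tau$, such that $\fh\leq f_{\min}/2$ there. If $e_N$ is the proportion of empty cells, it follows that $C_fV_h\geq e_Nf_{\min}/4$. Lemma~\ref{LmAux}(i) concludes the proof.
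\CQFD

\subsection{Proof of Theorem \ref{Th3}}

Put $\nu_h=n_h/N$ and $\gamma=\widehat C/C_f$. By Lemma~\ref{LmAux}(ii), $\gamma\to1$ a.s. By (\ref{split}), $\widehat h$ minimizes
$$
R_h\triangleq\frac{\Gamma_h-C_f}{C_f}=D_h-2V_h+\frac{2\gamma\nu_h}{1-\nu_h}.
$$
Fix $\eta\in(0,1/10)$ and put $\tau_0=C_0\eta^{-10}$. All the statements below hold almost surely for $N$ large enough.

\medskip\noindent
1. Consider the bandwidths $h\in\mathcal H_N$ with $Nh\geq\tau_0$. There are at most $N$ of them. Theorem~\ref{Th2} with $z=3\log N$ and the Borel--Cantelli lemma give, for all of them,
$$
|\nu_h-V_h|\leq\eta D_h+\frac{96\log N}{\eta N}.
$$
Together with Lemma~\ref{LmReg}(iii), this yields
$$
\log^2N\leq1/h\leq C\left(ND_h+\eta^{-1}\log N\right).
$$
Hence $ND_h\geq c\log^2N$, and so $|\nu_h-V_h|\leq2\eta D_h$. Consequently $\nu_h\leq2D_h$ and $|2\gamma\nu_h-2V_h|\leq5\eta D_h$. We obtain
\begin{equation}\label{large}
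(1-5\eta)D_h\leq R_h\leq(1+5\eta)D_h+\frac{2\gamma\nu_h^2}{1-\nu_h}.
\end{equation}

\medskip\noindent
2. Consider the bandwidths $h\in\mathcal H_N$ with $Nh<\tau_0$. There are at most $\tau_0$ of them. Lemma~\ref{LmLow} gives $D_h\geq V_h\geq v$, and Lemma~\ref{LmCrude} gives $2\nu_h\geq V_h-o(1)$. Therefore
\begin{equation}\label{tiny}
R_h\geq-V_h+2\gamma(\nu_h+\nu_h^2)\geq V_h^2/2-o(1)\geq v^2/4 .
\end{equation}

\medskip\noindent
3. Let $h^*$ minimize $D_h$ over $\mathcal H_N$. Since $\mathcal N$ is infinite, Lemma~\ref{LmUp} shows that $D_{h^*}\to0$. By step 2, $Nh^*\geq\tau_0$. Then (\ref{large}) and $\nu_{h^*}\leq2D_{h^*}$ give
$$
R_{\widehat h}\leq R_{h^*}\leq(1+6\eta)D_{h^*}\longrightarrow0 .
$$
By (\ref{tiny}), $N\widehat h\geq\tau_0$. Applying (\ref{large}) to $\widehat h$, we find
$$
1\leq\frac{D_{\widehat h}}{D_{h^*}}\leq\frac{1+6\eta}{1-5\eta}.
$$
Letting $\eta\to0$ along a sequence proves both assertions.
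\CQFD

\subsection{Proof of Theorem \ref{Th4}}

1. If $Nh_N$ is bounded along a subsequence, Lemma~\ref{LmLow} shows that every frontier satisfying A has the required property.

\medskip\noindent
2. Suppose that $Nh_N\to\infty$. We can then choose $N_1<N_2<\cdots$ such that $m_l\triangleq\lceil l/h_{N_l}\rceil$ satisfies $N_l\geq4^lm_l$. At stage $l$, divide $[0,1]$ into $m_l$ equal cells and choose in each cell an interval of length $2^{-l-2}/m_l$. Let $G$ be the union of all these intervals over all stages, and let $f=1+\mathbf 1_G$. Then $1\leq f\leq2$ and $C_f\leq5/4$.

An observation lies over a given cell of stage $l$, at height at least $3/2$, with probability at least $2^{-l-4}/m_l$. Among the cells of stage $l$, the proportion which receive no such point from the first $N_l$ observations therefore has mean at most $\exp(-2^{l-4})$. This is summable in $l$, so the proportion tends to zero a.s.

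On each of the other cells, whose length is at most $h_{N_l}/l$, Lemma~\ref{LmReg}(ii) shows that the estimate is at least $3/2-C_1l^{-1/3}$. Along the sequence $N_l$, its integral over $[0,1]$ is thus at least $3/2-o(1)$, and its $L_1$ error is at least $1/4-o(1)$.
\CQFD

\section{Appendix}

\begin{lemma}\label{LmKer}
One has $\sum_k\kappa_k\leq C$. Moreover, for $R\geq1$ and $\delta>0$,
$$
\sum_{|k|\geq R}\kappa_k\leq CR^{-1/2},\qquad\sum_k\min\{\delta,\kappa_k\}\leq C\delta^{1/3}.
$$
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LmKer}.}
The kernel is Lipschitz and integrable, hence bounded. If $K(t)=\kappa_k$, then $K\geq\kappa_k/2$ on the interval of length $\kappa_k/L_K$ centered at $t$. With $b=2a+\sup K/(2L_K)$, this gives
$$
\kappa_k^2\leq2L_K\int_{|t-ka|\leq b}K(t)\,dt .
$$
By B4 it follows that $\sum_k(1+k^2)\kappa_k^2<\infty$. The Cauchy--Schwarz inequality gives the first two bounds. For $\delta\leq1$, the last sum is at most $3R\delta+CR^{-1/2}$, and we take $R=\delta^{-2/3}$. For $\delta>1$, it is at most $\sum_k\kappa_k$.
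\CQFD

\noindent The next lemma is a weak form of the upper bound of~\cite{CamGar}. A short proof is included for completeness.

\begin{lemma}\label{LmCrude}
For any deterministic sequence $h=h_N$, $\ V_h\leq2n_h/N+o(1)$ a.s.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LmCrude}.}
Let $r=\lfloor\sqrt N\rfloor$ and let $O$ be a fixed set of $r$ indices. Compute the estimate without the observations in $O$, and let $V'$ be the proportion of $S$ that it leaves uncovered. Given the other observations, it covers those in $O$ with probability $(1-V')^r$.

If $O$ does not meet $I_h\cup T_h$, only zero variables and slack constraints have been deleted. By Lemma~\ref{LmBasis}(i) the new estimate then equals $\fh$, and so it covers the observations in $O$. Hence
$$
E\left\{(1-V_h)^{-r}\,\mathbf 1\{O\cap(I_h\cup T_h)=\emptyset\}\right\}\leq1 .
$$
The proportion of the sets $O$ which avoid $I_h\cup T_h$ is at least $(1-(2n_h+r)/N)_+^r$. Averaging over $O$ and applying Markov's inequality, we get with probability at least $1-N^{-2}$
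$$
1-V_h\geq N^{-2/r}\left(1-\frac{2n_h+r}N\right)_+ .
$$
Since $N^{-2/r}\to1$ and $r/N\to0$, the Borel--Cantelli lemma concludes the proof.
\CQFD

\begin{lemma}\label{LmAux}
(i) Fix $R>0$ and divide $[0,1]$ into $\lceil N/R\rceil$ equal cells. The proportion $e_N$ of cells containing no design point satisfies
$$
e^{-CR}\leq\liminf_Ne_N\leq\limsup_Ne_N\leq e^{-cR}\quad\mbox{a.s.}
$$
(ii) $\widehat C=C_f+O(N^{-1/2}\log N)$ a.s.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LmAux}.}
1. Put $m=\lceil N/R\rceil$. Each cell has probability between $c/m$ and $C/m$, so the stated bounds hold for $Ee_N$. Moving one point changes $e_N$ by at most $1/m$. The bounded differences inequality of {\sc McDiarmid}~\cite{McD} gives $P\{|e_N-Ee_N|>t\}\leq2\exp(-2t^2m^2/N)$, which is summable in $N$ for each $t>0$.

\medskip\noindent
2. For $0\leq y\leq f_{\min}$ we have $P\{Y_1\leq y\}=y/C_f$. Let $k=\lceil N/\log N\rceil$ and $\epsilon=4\sqrt{(\log N)/k}$. For large $N$, the number of ordinates below $(1\pm\epsilon)C_fk/N$ is binomial with mean $(1\pm\epsilon)k$. Chernoff's bounds give
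$$
P\{|\widehat C/C_f-1|>\epsilon\}\leq2e^{-k\epsilon^2/4}=2N^{-4},
$$
and the Borel--Cantelli lemma applies.
\CQFD

\end{document}
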